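\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\QT}{\overline{Q_T}}
\newcommand{\mb}{\bar m}
\newcommand{\Pb}{\bar P}

\begin{document}
\title{\textbf{A sharp solvability criterion for one-dimensional, translation-invariant extended mean field games of mixed type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the ellipticity assumption can be relaxed in the classical existence theory for local, first-order extended mean field games. We consider one-dimensional systems that are invariant under translations and reflection, have strictly monotone costs and flux, and lose ellipticity along a curve of simple zeros of the discriminant. We prove that such a system has classical solutions for all smooth initial densities uniformly close to constants if and only if this sonic curve is characteristic and the flux along it is a concave function of the density. No growth condition is involved. When the criterion fails, an open set of smooth positive data admits no classical solution. When it holds, the solution is unique even though the Lions--Souganidis uniqueness condition is violated, and it also exists for large data if the horizon is long enough.
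\end{abstract}

\noindent{\small\textit{MSC: 35Q89, 35M32, 35A01, 35J70.}}

\noindent{\small\textit{Keywords: equations of mixed type; nonexistence; sonic curve; Riemann invariants; method of continuity.}}

\tableofcontents

\section{Introduction}

In this paper, we determine when a first-order extended mean field games system can lose ellipticity and still be classically solvable near its constant states. We work with the system
\begin{equation}\tag{EMFG}\label{emfg}
\begin{cases}
-u_t+H(u_x,m)=0 & (x,t)\in Q_T=\T\times(0,T),\\
m_t-(B(u_x,m))_x=0 & (x,t)\in Q_T,\\
m(x,0)=m_0(x),\quad u(x,T)=g(m(x,T)) & x\in\T=\R/\mathbb Z,
\end{cases}
\end{equation}
where $H(p,m)$ is even in $p$, $B(p,m)$ is odd in $p$, and $-H_m$, $B_p$, $g'$ are positive. A \emph{classical solution} is a pair $(u,m)\in C^2(\QT)\times C^1(\QT)$ that solves \eqref{emfg} and has $m>0$.

Mean field games (MFG) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. The extended system, in which $B$ need not equal $mH_p$, is due to Lions and Souganidis \cite{LS}. In one dimension, their uniqueness condition reads
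\begin{equation}\label{LS}
\D:=(B_m-H_p)^2+4H_mB_p<0.
\end{equation}
It is also the condition for the system to be elliptic.

We first recall what is known about solvability. Mu\~noz \cite{Mu} obtained classical solutions in every dimension, for $x$-dependent data. Besides growth and coercivity conditions, he assumes the strict form of \eqref{LS},
\begin{equation}\label{strict}
-4H_mB_p\ge c\,(B_m-H_p)^2\quad\text{with a constant }c>1.
\end{equation}
For \eqref{emfg} with $B=mH_p$, Mimikos-Stamatopoulos and Mu\~noz \cite{MM} removed the coercivity condition and kept \eqref{strict}. The recent weak theory of Gomes and \"U\c{c}er \cite{GU} for non-separated Hamiltonians also assumes monotonicity. Nonexistence is known in other situations, such as $x$-dependent terminal costs \cite[Proposition 4.5]{MM} and second-order games with strong aggregation \cite{CG}. These works do not decide whether \eqref{LS} is needed for existence.

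By symmetry, \eqref{LS} always holds at $p=0$. Suppose that, for $m$ in an open interval $I$, the first positive zero $P(m)$ of $\D(\cdot,m)$ is simple and depends smoothly on $m$. As in gas dynamics, we call $\{p=P(m)\}$ the \emph{sonic curve}. The \emph{sonic flux} is
\[
j(m)=B(P(m),m).
\]
Solvability is decided by the two conditions
\begin{align}
j'(m)&=\tfrac12(B_m+H_p)(P(m),m),\tag{C1}\label{C1}\\
j''(m)&\le0.\tag{C2}\label{C2}
\end{align}
The first says that the sonic curve is characteristic, that is, tangent to the eigenvector of the system. The standing assumptions (H), (B), (G), the assumption (S) on the sonic curve, and the alternative assumption (E) are stated precisely in Section \ref{sec:ass}.

\begin{thm}\label{main}
Assume \textup{(H), (B), (G), (S)}, and fix $T>0$. The following are equivalent.
\begin{itemize}
\item[\textup{(1)}] For each $\mb\in I$ there is $\delta>0$ such that \eqref{emfg} has a classical solution for every smooth $m_0$ with $\|m_0-\mb\|_\infty<\delta$.
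\item[\textup{(2)}] Conditions \eqref{C1} and \eqref{C2} hold on $I$.
\end{itemize}
\end{thm}

Each implication follows from a stronger statement. The first gives the counterexamples.

\begin{thm}\label{non}
Assume \textup{(H), (B), (G), (S)}, and let $\mb\in I$. Suppose that either
\begin{itemize}
\item[\textup{(i)}] \eqref{C1} fails at $\mb$, or
\item[\textup{(ii)}] \eqref{C1} holds near $\mb$ and $j''(\mb)>0$.
\end{itemize}
Then, for all $T,\delta>0$, there is a positive trigonometric polynomial $m_*$, with $\int_\T m_*=\mb$ and $\|m_*-\mb\|_\infty<\delta$, such that \eqref{emfg} has no classical solution for any $m_0$ in a $C^1$ neighborhood of $m_*$.
\end{thm}

Beyond the sonic curve, only the standing assumptions are made, and no bound is imposed on the solutions being excluded. The set where \eqref{LS} fails may be small and may lie at very large momenta. Since \eqref{C1} is an equation, (i) is the typical case. The second statement shows that \eqref{LS} is nevertheless not necessary for existence or for uniqueness.

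\begin{thm}\label{ex}
Assume \textup{(H), (B), (G)}. Let $m_0:\T\to I$ be smooth, with mean $\mb$. Suppose that either
\begin{itemize}
\item[\textup{(a)}] \textup{(S)}, \eqref{C1} and \eqref{C2} hold on $I$, and $\|m_0-\mb\|_{L^1}<2Tj(\mb)$, or
\item[\textup{(b)}] \textup{(E)} holds, that is, \eqref{LS} holds on $\R\times I$ together with the growth condition \eqref{growth}.
\end{itemize}
Then \eqref{emfg} has exactly one classical solution, and this solution is smooth.
\end{thm}

The inequality in (a) is automatic when $T\ge\mb/j(\mb)$. Case (b) shows that, in the present setting, the margin $c>1$ in \eqref{strict} can be dropped.

A typical example, with $\alpha\ge0$, $\beta>0$ and $k\in\R$, is
\begin{equation}\label{power}
-u_t+\frac{u_x^2}{2m^\alpha}=f(m),\qquad \beta m_t-(m^{1-\alpha}u_x)_x=0,\qquad f'(m)=m^{k-1},
\end{equation}
with the boundary conditions of \eqref{emfg}. Here the population moves at $1/\beta$ times the optimal velocity.

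\begin{cor}\label{cor}
Assume \textup{(G)}, set $\Gamma=(\alpha-1)^2+(\beta-1)^2-1$, and let $m_0$ range over the smooth positive probability densities on $\T$.
\begin{itemize}
\item[\textup{(1)}] If $\Gamma\le0$, then \eqref{power} has a unique classical solution for all $T$ and $m_0$.
\item[\textup{(2)}] If $\Gamma>0$, $k=\beta-1$ and $|\alpha-\beta|\le1$, then it has a unique classical solution whenever $\|m_0-1\|_{L^1}<4T/\sqrt{\beta\Gamma}$. This covers all $m_0$ if $T\ge\frac12\sqrt{\beta\Gamma}$.
\item[\textup{(3)}] In all other cases, for every $T$, there are data $m_0$, arbitrarily close to $1$ in $L^\infty$, with no classical solution.
\end{itemize}
\end{cor}

For $\alpha>0$ and $\Gamma>0$, the system \eqref{power} satisfies the inequality in \eqref{strict} with $c=2\alpha\beta/(2\alpha\beta+\Gamma)$. Letting $\Gamma\downarrow0$, we see that no constant $c<1$ suffices for existence, even with the coercive cost $f=\log m$. The standard quadratic game, $(\alpha,\beta)=(0,1)$, lies on the circle $\Gamma=0$. For $f=\log m$, any change of $\beta$ puts it in case (3).

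Both sides of \eqref{C2} also occur for games with $B=mH_p$. Take $H=\frac12e^{-am}p^2-f(m)$, with $a>2$, $f'>0$, and $f'(m)=am-2$ near $m=1$. Near $m=1$,
\[
\D=me^{-am}(am-2)(ae^{-am}p^2-4),\qquad j(m)=2a^{-1/2}me^{-am/2},
\]
and \eqref{C1} holds. Thus \eqref{LS} fails for every $a>2$, yet the game is uniquely solvable for all smooth data uniformly close to $1$ when $2<a<4$. Theorem \ref{non} applies when $a>4$.

We now describe the methods. Two integral identities for the map $(x,t)\mapsto(u_x,m)$ give a maximum principle that holds in the elliptic region whatever the solution does elsewhere. For nonexistence, we confine the solution to a thin neighborhood of that region. We then test with a bounded subsolution of the linear equation for the conserved densities. For existence, we compare the stream function with solutions of $\Psi_t=j(\Psi_x)$, which are barriers when $j$ is concave.

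Several of these ideas have precedents. The second identity extends the displacement convexity formulas of \cite{GS,MM} to functions of both $u_x$ and $m$. A stream function was used for one-dimensional MFG in \cite{BFG}. The sign argument in Lemma \ref{sign} adapts Bialy's analysis of the mixed $p$-system \cite[Lemma 2.1]{Bi}, which rests on Lax's method \cite{Lax}. The role of a characteristic sonic curve in preventing a change of type was identified, for the Cauchy problem, in \cite{Mi,Ch}. Theorem \ref{non} is in the spirit of the obstructions to smooth transonic flow of Nikolskii and Taganov \cite{NT} and Morawetz \cite{Mo}. The split between (ii) and (a) reflects Keldysh's alternative for degenerate boundaries \cite{Ke}, and the proof of (a) is guided by the exclusion of light rays for maximal surfaces \cite{BS}.

Finally, we mention what remains open. We do not treat multiple zeros of $\D$, coefficients that depend on $x$, or weak solutions. We also do not know whether the restriction on $T$ in Theorem \ref{ex}(a) can be removed.

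\begin{rem}
The counterexamples also limit the theory on $\T^d$. Consider the isotropic version of \eqref{power} in case (3), with initial density $m_*(x_1)$. A unique classical solution would be invariant under translations in $x_2,\dots,x_d$, so it would solve the one-dimensional problem. Hence unique solvability, which is the conclusion of \cite[Theorem 1.1]{Mu}, fails for these systems in every dimension.
\end{rem}

\subsection*{Notation}
For a solution, we write $p=u_x$ and $W=(p,m)$. Functions of $(p,m)$ are evaluated at $W$ when they are differentiated or integrated in $(x,t)$. We write $z_+=\max(z,0)$. The mass of $m_0$ is not normalized, and $\mb=1$ corresponds to probability densities. The positive constants $c,C$ may change from line to line.

\section{Assumptions}\label{sec:ass}

The following three assumptions are always in force.
\begin{itemize}
\item[(H)] (Assumptions on $H$) $H\in C^\infty(\R\times(0,\infty))$ is even in $p$, and $H_m<0$.
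\item[(B)] (Assumptions on $B$) $B\in C^\infty(\R\times(0,\infty))$ is odd in $p$, and $B_p>0$.
\item[(G)] (Assumptions on $g$) $g\in C^\infty(0,\infty)$, and $g'>0$.
\end{itemize}
They imply that $\D$ is even in $p$ and that $\D(0,m)<0$. The reflection $x\mapsto-x$ maps solutions to solutions and reverses the sign of $p$. On an open interval $I\subset(0,\infty)$, we assume one of the following.
\begin{itemize}
\item[(S)] (Simple sonic curve) There is a smooth $P:I\to(0,\infty)$ such that $\D<0$ on
\[
\E=\{(p,m):m\in I,\ |p|<P(m)\},
\]
and $\D=0<\D_p$ at $(P(m),m)$ for each $m\in I$.
\item[(E)] (Ellipticity) $\D<0$ on $\E=\R\times I$ and, locally uniformly in $m\in I$,
\begin{equation}\label{growth}
\lim_{p\to\infty}B(p,m)=\infty,\qquad H_pB_m-H_mB_p\le C(1+B^2).
\end{equation}
\end{itemize}
We will use the functions
\[
\lambda=\frac{H_p+B_m}{2},\qquad \rho=\frac{H_p-B_m}{2B_p},\qquad \Delta=\frac{\D}{4B_p^2},
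\]
so that
\begin{equation}\label{coef}
B_m=\lambda-B_p\rho,\qquad H_p=\lambda+B_p\rho,\qquad H_m=B_p(\Delta-\rho^2).
\end{equation}
Under (S), we also set $y=p-P(m)$ and $\tau=\rho-P'(m)$.

\begin{rem}
On the sonic curve, $j'-\lambda=-B_p\tau$, so \eqref{C1} means that $\tau=0$ there. Equality of the mixed derivatives in \eqref{coef} gives
\[
\lambda_p=B_{pm}+(B_p\rho)_p,\qquad \lambda_m=(B_p(\Delta-\rho^2))_p-(B_p\rho)_m.
\]
Hence $\lambda_m+\rho\lambda_p=B_{pp}\Delta+B_p(\Delta_p-\rho_m-\rho\rho_p)$. If \eqref{C1} holds on an interval, differentiating $j'=\lambda$ and $P'=\rho$ along the sonic curve therefore yields
\begin{equation}\label{jpp}
j''=B_p(\Delta_p-P'')\quad\text{at }p=P(m).
\end{equation}
\end{rem}

\section{A priori estimates and classical solutions}

Throughout this section, $(u,m)$ is a classical solution. It is not assumed to take values in $\E$.

\subsection{Derivation of the integral identities}

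The map $W$ is $C^1$ and satisfies
\begin{equation}\label{sys}
W_t=AW_x,\qquad A=\begin{pmatrix}H_p&H_m\\B_p&B_m\end{pmatrix},\qquad p=g'(m)m_x\ \text{ at }t=T.
\end{equation}
Its Jacobian is
\begin{equation}\label{J}
J:=m_tp_x-m_xp_t=B_p\big[(p_x-\rho m_x)^2-\Delta m_x^2\big],
\end{equation}
which is positive definite in $W_x$ wherever $\D<0$. On functions of $(p,m)$ we define
\[
L\varphi=B_p\varphi_{mm}+(H_p-B_m)\varphi_{pm}-H_m\varphi_{pp}.
\]

\begin{lem}\label{id}
Let $U$ be $\R\times(0,\infty)$ or $\E$, and suppose that $W$ takes values in $U$. For $\omega\in C(U)$, set
\[
\Omega(p,m)=\int_0^p\omega(p',m)\,dp',\qquad F(t)=\int_\T\Omega(W)m_x\,dx.
\]
Then
\begin{equation}\label{id1}
F(t)=F(T)+\int_t^T\!\!\int_\T\omega(W)J.
\end{equation}
We have $F(T)\ge0$ if $\omega(\theta p,m)\ge0$ for all $\theta\in[0,1]$ and all values $(p,m)$ of $W(\cdot,T)$. If $\omega=L\varphi$ with $\varphi\in C^3(U)$, then also
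\begin{equation}\label{id2}
\int_\T\varphi(W(\cdot,0))=\int_\T\varphi(W(\cdot,T))+TF(T)+\iint_{Q_T}t\,L\varphi(W)\,J.
\end{equation}
\end{lem}

\begin{proof}
For any smooth map $W$ and smooth $\omega$, integration by parts gives
\[
F'=\int_\T\big(\Omega(W)_t\,m_x-\Omega(W)_x\,m_t\big)=-\int_\T\omega(W)J.
\]
The integrated form \eqref{id1} extends to $W\in C^1$ and continuous $\omega$ by approximation. The sign of $F(T)$ follows from $F(T)=\int_\T p\,\Omega(W)/g'(m)$.

If $\omega=L\varphi$, the form $\varphi_m\,dB+\varphi_p\,dH+\Omega\,dm$ is closed, and hence exact on $U$. Integrating it over the loop $W(\cdot,t)$, we obtain
\[
\frac d{dt}\int_\T\varphi(W)=\int_\T\big(\varphi_mB(W)_x+\varphi_pH(W)_x\big)=-F(t).
\]
Together with \eqref{id1}, this gives \eqref{id2}.
\end{proof}

\subsection{Estimates for the density and the stream function}

Call a relatively closed set $K\subset\R\times(0,\infty)$ \emph{solid} if $(p,m)\in K$ implies $(\theta p,m)\in K$ for all $\theta\in[0,1]$.

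\begin{lem}\label{excl}
Let $t_0\in[0,T)$, and let $K$ be a solid set containing the range of $W(\cdot,t_0)$.
\begin{itemize}
\item[\textup{(1)}] At each point of $\T\times[t_0,T]$ where $\D(W)<0$, we have $W\in K$.
\item[\textup{(2)}] If $J\ge0$ on $\T\times[t_0,T]$, then $J=0$ at each point of this set where $W\notin K$.
\end{itemize}
In particular,
\begin{equation}\label{mbd}
\min m_0\le m\le\max m_0\quad\text{wherever }\D(W)<0,\text{ and on }\{t=T\}.
\end{equation}
\end{lem}

\begin{proof}
Choose a continuous $\omega\ge0$ with $\{\omega>0\}=\{\D<0\}\setminus K$. Since $K$ is solid, $F(t_0)=0$. Moreover $F(T)\ge0$ and $\omega(W)J\ge0$, so \eqref{id1} gives $\omega(W)J=0$ on $\T\times[t_0,T]$. By \eqref{J} and \eqref{sys}, $W$ is locally constant on the relatively open set $\{\omega(W)>0\}$. If $W_*$ were a value taken there, then $\{W=W_*\}$ would be open and closed in $\T\times[t_0,T]$. This contradicts $W(\cdot,t_0)\in K$, and (1) follows. For (2), apply \eqref{id1} with $\{\omega>0\}$ equal to the complement of $K$.

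The first part of \eqref{mbd} is (1) with $K=\R\times[\min m_0,\max m_0]$. At an extremum of $m(\cdot,T)$ we have $p=0$, and hence $\D<0$. This gives the second part.
\end{proof}

\begin{lem}\label{inv}
Assume \textup{(S)} and \eqref{C1} on $I$, and let $m_0$ take values in $I$. Let $X:[0,T]\to\T$ solve $\dot X=-\lambda(W(X,t))$. If $W(X(t),t)\in\E$ for one $t$, then this holds for all $t$.
\end{lem}

\begin{proof}
By \eqref{sys} and \eqref{coef},
\[
y_t-\lambda y_x=B_p\big[\tau(p_x-\rho m_x)+\Delta m_x\big],
\]
and both $\tau$ and $\Delta$ vanish at $y=0$. As long as $W\in\E$, \eqref{mbd} keeps $m$ in a compact subset of $I$. Thus $|\dot y|\le C|y|$ along $X$, with $C$ depending on the solution. By symmetry, the same holds for $-p-P(m)$. By Gronwall's inequality, neither quantity can reach zero, in either direction of time.
\end{proof}

For the rest of this section, let $\mb=\int_\T m_0$. Define the stream function $\psi\in C^2(\R\times[0,T])$ by
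\[
\psi_x=m,\qquad\psi_t=B(W),\qquad\psi(0,0)=0.
\]
Then $\psi-\mb x$ is periodic in $x$, and \eqref{sys} gives
\begin{equation}\label{psi}
\mathcal L\psi=0,\qquad\text{where }\ \mathcal L=\partial_{tt}-2\lambda\,\partial_{xt}+\big(\lambda^2-\tfrac14\D\big)\partial_{xx}.
\end{equation}
The coefficients are evaluated at $W$, and $\lambda^2-\frac14\D=H_pB_m-H_mB_p$. Let $a_-$ and $a_+$ be the minimum and maximum of $\psi(x,0)-\mb x$, so that $a_+-a_-\le\frac12\|m_0-\mb\|_{L^1}$.

\begin{lem}\label{psibd}
We have $a_-\le\psi-\mb x\le a_+$. Under the assumptions of Theorem \ref{ex}, $W$ takes all its values in $\E$.
\end{lem}

\begin{proof}
Let $v=\psi-\mb x+\epsilon e^{-t}$, with $\epsilon>0$ small. At an interior maximum of $v$, we have $m=\mb$ and $B=\epsilon e^{-t}$. Then $p$ is small and $\mathcal L$ is elliptic at that point, which contradicts $\mathcal Lv>0$. At a maximum on $\{t=T\}$, we have $m_x\le0$, so $p\le0$ and $v_t<0$. This is also impossible. Letting $\epsilon\to0$ gives the upper bound, and the lower bound is symmetric.

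In case (b), the set $\{m\in I\}$ is open, and it is closed by \eqref{mbd}. It is therefore all of $\QT$.

In case (a), the open set $\{x:W(x,0)\in\E\}$ is nonempty, because $p(\cdot,0)$ has a zero. By Lemma \ref{inv}, it is enough to show that this set has no boundary point. Suppose that it has one, and let $X$ be the trajectory starting there. Along $X$, $W$ avoids $\E$, but $X$ is a limit of trajectories along which $W\in\E$. By \eqref{mbd}, we get $m\in I$ and $|p|=P(m)$ along $X$. By symmetry we may assume $p=P(m)$. Then \eqref{C1} and \eqref{C2} give
\[
\frac d{dt}\big(\psi(X,t)-\mb X\big)=j(m)+j'(m)(\mb-m)\ge j(\mb).
\]
Thus $Tj(\mb)\le a_+-a_-$, contrary to (a).
\end{proof}

\subsection{Estimates for the flux}

We next make the inclusion $W\in\E$ quantitative.

\begin{lem}\label{gap}
Assume the structural conditions of case \textup{(a)} or \textup{(b)} of Theorem \ref{ex}. Fix $T$, a compact interval $M\subset I$, and $\Lambda,\sigma>0$. There is a compact set $K\subset\E$ that contains the range of $W$ whenever $m_0(\T)\subset M$, $|m_0'|\le\Lambda$ and, in case \textup{(a)}, $Tj(\mb)-\frac12\|m_0-\mb\|_{L^1}\ge\sigma$.
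\end{lem}

\begin{proof}
By Lemma \ref{psibd} and \eqref{mbd}, $\mathcal L$ is elliptic and $m\in M$ everywhere.

\textbf{Case (a).} Increase $\Lambda$ so that $|M|^2\le\Lambda\sigma$, and fix a compact interval $M'\subset I$ whose interior contains $M$. Given $x_0\in\R$, set $n_0=m_0(x_0)$ and
\[
\Psi(x,t)=\psi(x_0,0)+\max_{n\in M'}\Big\{n(x-x_0)-\frac{(n-n_0)^2}{2\Lambda}+tj(n)\Big\}.
\]
By \eqref{C2}, the maximizer $n=n(x,t)$ is unique. Hence $\Psi$ is $C^1$, with $\Psi_x=n$ and $\Psi_t=j(n)$. Where $n$ is interior to $M'$, $\Psi$ is smooth and
\[
0<\Psi_{xx}=(\Lambda^{-1}-tj''(n))^{-1}\le\Lambda,\qquad \Psi_{xt}=j'(n)\Psi_{xx},\qquad\Psi_{tt}=j'(n)^2\Psi_{xx}.
\]
At $t=0$, $n$ is the projection of $n_0+\Lambda(x-x_0)$ onto $M'$. Therefore $\Psi(\cdot,0)\ge\psi(\cdot,0)$, with equality at $x_0$. Choosing $n=\mb$ and using Lemma \ref{psibd}, we also find
\[
\Psi(x,T)\ge\mb x+a_--\tfrac\sigma2+Tj(\mb)\ge\psi(x,T)+\tfrac\sigma2.
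\]
By \eqref{C1}, the function $(j'(m)-\lambda)^2-\frac14\D$ vanishes at $p=P(m)$. Since $B_p>0$, it is at most $C_1(j(m)-B)$ on $\{m\in M,\ |p|\le P(m)\}$, for some $C_1>0$. Set
\[
N=C_1\Lambda+1,\qquad\epsilon=\tfrac\sigma2e^{-NT},\qquad v=\psi-\Psi+\epsilon e^{Nt}.
\]
Then $v\le\epsilon=v(x_0,0)$ at $t=0$, $v\le0$ at $t=T$, and $v\to-\infty$ as $|x|\to\infty$. At an interior maximum of $v$, we would have $n=m\in M$ and $j(m)-B=\epsilon Ne^{Nt}$, and so
\[
0\ge\mathcal Lv=\epsilon N^2e^{Nt}-\big[(j'-\lambda)^2-\tfrac14\D\big]\Psi_{xx}\ge\epsilon Ne^{Nt}(N-C_1\Lambda)>0.
\]
Thus the maximum is attained at $(x_0,0)$, where $v_t\le0$ gives $B\le j(m)-\epsilon N$. By symmetry, $W(\cdot,0)$ lies in the solid compact set $K=\{m\in M,\ |B|\le j(m)-\epsilon N\}\subset\E$. Lemma \ref{excl}(1) concludes this case.

\textbf{Case (b).} Let $C$ be the constant in \eqref{growth} for $m\in M$, and set $N=2C\Lambda+1$ and $t_1=\min(T,\frac1{2N})$. Let $\chi(t)=N^{-1}\log(1+N't)$, with $N'\ge2N$ so large that $\chi(t_1)\ge\max M\ge a_+-a_-$. On $[0,t_1]$ we have $\chi'\ge1$ and $\chi''=-N\chi'^2$. The periodic function $v=\psi-\psi(\cdot,0)-\chi$ vanishes at $t=0$ and is nonpositive at $t=t_1$. At an interior maximum, we would have $B=\chi'$ and
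\[
0\ge\mathcal Lv\ge N\chi'^2-C\Lambda(1+\chi'^2)>0.
\]
Hence $v\le0$, and $B\le\chi'(0)$ at $t=0$. We conclude as before, with $K=\{m\in M,\ |B|\le\chi'(0)\}$.
\end{proof}

\subsection{Classical solutions}

\begin{proof}[Proof of Theorem \ref{ex}]
As in \cite{Mu}, we use the method of continuity. Let $\Theta$ be the set of $\theta\in[0,1]$ for which \eqref{emfg} has a smooth solution with initial density $m_0^\theta=\mb+\theta(m_0-\mb)$. It contains $0$, with $m=\mb$ and $u=g(\mb)+(t-T)H(0,\mb)$. By Lemma \ref{gap}, one compact set $K\subset\E$ contains the range of $W$ for all $\theta$ and all classical solutions.

The map $(p,m)\mapsto(m,B)$ is a diffeomorphism onto its image. So \eqref{psi} has the form $a^{ik}(D\psi)\psi_{ik}=0$. After modifying the coefficients away from the image of $K$, we may take them to be smooth and uniformly elliptic on $\R^2$. The boundary values of $\psi-\mb x$ are bounded in $C^2$, because
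\begin{equation}\label{bc}
\psi_{xx}=p/g'(m)\quad\text{at }t=T.
\end{equation}
By \cite[Theorem 13.7]{GT}, a solution of such an equation is bounded in $C^{1,s}$ up to the boundary, for some $s\in(0,1)$, in terms of its $C^1$ norm and the $C^2$ norm of its boundary values. This applies to $Q_T$, which is diffeomorphic to an annulus. Now \eqref{bc} bounds the boundary values in $C^{2,s}$, and the Schauder estimates \cite[Chapter 6]{GT} bound $\psi-\mb x$ in $C^{2,s}(\QT)$. Iterating, we see that every classical solution is smooth, with bounds on all derivatives that are independent of $\theta$. Hence $\Theta$ is closed.

To see that $\Theta$ is open, we use $H_m<0$ to express $m$ as a function of $Du$. The system becomes the quasilinear equation $\mathcal Lu=0$, with the oblique conditions
\[
u_t=H(u_x,m_0^\theta)\ \text{ at }t=0,\qquad u_t=H(u_x,g^{-1}(u))\ \text{ at }t=T.
\]
Its linearization at a solution is uniformly elliptic and has no zeroth-order term. The linearized boundary operators are $-v_t+H_pv_x$ and $v_t-H_pv_x-(H_m/g')v$. Since $-H_m/g'>0$, the maximum principle and Hopf's lemma show that the kernel is trivial. By the Fredholm alternative for oblique problems \cite[Section 6.7]{GT}, the linearization is an isomorphism from $C^{2,s}(\QT)$ onto $C^{s}(\QT)\times C^{1,s}(\partial Q_T)$. The implicit function theorem shows that $\Theta$ is open, so $1\in\Theta$.

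Finally, let $\psi_1,\psi_2$ be the stream functions of two classical solutions. Their difference $v=\psi_1-\psi_2$ is periodic and vanishes at $t=0$. It solves a linear uniformly elliptic equation with bounded coefficients and no zeroth-order term. A positive maximum of $v$ would be attained at $t=T$, with $v_t>0$ by Hopf's lemma. At that point $m_1=m_2$ and $v_{xx}\le0$, so \eqref{bc} gives $p_1\le p_2$ and $v_t\le0$, a contradiction. Exchanging the two solutions, we get $\psi_1=\psi_2$. This determines $W$, and then $u$.
\end{proof}

\section{Nonexistence of classical solutions}

In this section, $T$ and $\mb$ are as in Theorem \ref{non}. We write $\mu=m-\mb$ and $\Pb=P(\mb)$. In case (ii), we shrink $I$ so that \eqref{C1} and $j''>0$ hold on $I$. It suffices to consider small $\delta$, depending on $H,B,g,T,\mb$. In particular, we assume that
\[
m\in I\quad\text{and}\quad\tfrac78\Pb<P(m)<\tfrac98\Pb\qquad\text{for }|\mu|\le2\delta.
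\]
Throughout, $(u,m)$ is a classical solution with $\|m_0-\mb\|_\infty\le\delta$.

\subsection{An overview of the argument}

Suppose that $\varphi\ge0$ is bounded, vanishes for $|\mu|\ge\delta/2$, and makes the last two terms of \eqref{id2} nonnegative. Then $\int_\T\varphi(W)$ is at least as large at time $0$ as at time $T$. We will bound it from below at time $T$. Consequently, $m_0$ must be within $\delta/2$ of $\mb$ on a set of definite measure, and this fails for data close to a square wave.

The main difficulty is the sign of $L\varphi\,J$ outside $\E$. In case (ii), the solution never leaves $\E$. In case (i), it may leave $\E$, but every characteristic must return before time $T$, and this forces $J\ge0$. A small, rapid oscillation in $m_0$ then keeps $W(\cdot,0)$ so close to $\E$ that we can also arrange $L\varphi\ge0$ where it is needed.

\subsection{Estimates for the terminal state}

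\begin{lem}\label{term}
If $\delta$ is small, then $W(\cdot,T)$ takes values in $R=\{|p|\le\Pb/4,\ |\mu|\le\delta\}$.
\end{lem}

\begin{proof}
Let $b=\Pb/2$, $q=(b^2-p^2)_+$, and $\varphi=\chi(m)q^4(\mu^2+6\delta^2)$. Here $\chi\ge0$ is a smooth cutoff that equals $1$ near $\{|\mu|\le\delta\}$ and is supported in $\{|\mu|<2\delta\}$. The support of $\varphi$ lies in $\E$, where $(H_p-B_m)^2\le4B_p|H_m|$. For $|\mu|\le\delta$, Young's inequality gives
\begin{align*}
L\varphi&=q^2\big[2B_pq^2-16(H_p-B_m)\mu pq+|H_m|(\mu^2+6\delta^2)(48p^2-8q)\big]\\
&\ge q^2\big[B_pq^2+\delta^2|H_m|(80p^2-56q)\big]\ \ge\ \tfrac12B_pq^4.
\end{align*}
The last step holds for small $\delta$, because $80p^2<56q$ implies $q>b^2/2$.

By \eqref{mbd}, we have $|\mu|\le\delta$ at $t=T$ and wherever $W\in\operatorname{supp}\varphi$. Hence $F(T)\ge0$ and $L\varphi(W)J\ge0$. Moreover, $L\varphi(W)J\ge cp_x^2$ on $\{W\in R\}$. The left side of \eqref{id2} is at most $7b^8\delta^2$, so there is $t_0\in(T/2,T)$ with
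\[
\int_{\{x\,:\,W(x,t_0)\in R\}}p_x^2\,dx\le C\delta^2/T^2,
\]
where $C$ does not depend on $\delta$.

The function $p(\cdot,t_0)$ has a zero, and there $W\in R$ by \eqref{mbd}. Since $R\subset\E$, \eqref{mbd} also shows that $W(\cdot,t_0)$ can leave $R$ only through $|p|=\Pb/4$. By the Cauchy--Schwarz inequality, this would require $\Pb/4\le C\delta/T$, which fails for small $\delta$. So $W(\cdot,t_0)$ takes values in $R$. By Lemma \ref{excl}(1), the sets $\{W\in R\}$ and $\{\D(W)<0\}$ coincide in $\T\times[t_0,T]$. One is closed and the other is open, so they are the whole of $\T\times[t_0,T]$.
\end{proof}

\subsection{Estimates in the hyperbolic region}

In this subsection we assume (i), so that $\tau\ne0$ near $(\Pb,\mb)$. Set $\kappa=B_p\sqrt{\Delta_+}$. Where $\Delta\ge0$, the matrix $A$ has eigenvalues and eigenvectors
\[
\lambda_\pm=\lambda\pm\kappa,\qquad e_\pm=(\rho\pm\sqrt\Delta,\,1).
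\]
The range of $A-\lambda_\mp$ is spanned by $e_\pm$, also when $\Delta=0$.

We first construct Riemann invariants on $\mathcal N=\{0\le y<\nu,\ |\mu|<\nu\}$, where $\nu$ is small and independent of $\delta$. By (S), $\Delta=y\zeta^2$ near $(\Pb,\mb)$, with $\zeta>0$ smooth. Put $y=\xi^2$, and let $S(m,\xi)$ be the smooth local solution of
\[
S_\xi+\frac{2\xi}{\tau+\xi\zeta}S_m=0,\qquad S(m,0)=m.
\]
Then $S_m=1+O(\xi^2)$ and $S_\xi(m,\xi)+S_\xi(m,-\xi)=4\zeta\xi^2/\tau^2+O(|\xi|^3)$. The functions $r_\pm=S(m,\pm\sqrt y)$ therefore satisfy
\begin{equation}\label{r}
dr_\pm=S_m\Big(dm-\frac{dy}{\tau\pm\sqrt\Delta}\Big),\qquad |r_\pm-m|\le Cy,\qquad r_+-r_-\ge cy^{3/2}
\end{equation}
on $\mathcal N$. In particular, they are $C^1$ up to $y=0$. Since $dy(e_\pm)=\tau\pm\sqrt\Delta$, we have $dr_\pm(e_\pm)=0$. Thus $r_\pm(W)$ is constant along any solution of $\dot X=-\lambda_\mp(W)$, as long as $W\in\mathcal N$.

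For $y>0$, we compute
\[
dr_\pm(e_\mp)=\pm\frac{2S_m\sqrt\Delta}{\tau\pm\sqrt\Delta},\qquad d\lambda_\mp(e_\mp)=\mp\frac{\kappa\tau}{2y}+O(1).
\]
Since $\kappa$ is comparable to $\sqrt y$, we may choose $\nu$ so small that
\begin{equation}\label{gn}
\frac{d\lambda_\mp(e_\mp)}{dr_\pm(e_\mp)}<0\quad\text{on }\mathcal N\cap\{y>0\}.
\end{equation}

\begin{lem}\label{conf}
If $\delta$ is small, then $W$ takes values in $U'=\{|\mu|\le\nu/2,\ |p|\le P(m)+\nu/2\}$.
\end{lem}

\begin{proof}
The open set $U=\E\cup\{|\mu|<\nu,\ |p|<P(m)+\nu\}$ contains the compact set $U'$. By Lemma \ref{term}, it also contains the range of $W(\cdot,T)$. By continuity backward in time, it suffices to show that $W\in U$ on $\T\times[t_0,T]$ implies $W\in U'$ there.

At points where $W\in\E$, this follows from \eqref{mbd}. By symmetry, it remains to consider a point where $W\in\mathcal N$. From this point, follow a solution of $\dot X=-\lambda_\mp(W)$ forward to time $T$. Such a solution exists by Peano's theorem. Since $\mathcal N$ is relatively closed in $U$, there is a last time $t_*<T$ up to which $W$ stays in $\mathcal N$. Then $W\in\E$ along a sequence of times decreasing to $t_*$. So $y=0$ at $t_*$, and $|\mu|\le\delta$ there by \eqref{mbd}.

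As $r_\pm$ is constant up to $t_*$, we obtain $|r_\pm-\mb|\le\delta$ at the starting point, for both signs. By \eqref{r}, $y+|\mu|\le C\delta^{2/3}\le\nu/2$ at that point.
\end{proof}

\begin{lem}\label{sign}
Wherever $y>0$, we have $\partial_xr_\pm\ge0$. Moreover, $J\ge0$ on $\QT$.
\end{lem}

\begin{proof}
Suppose that $y>0$ and $\partial_xr_+<0$ at $(x_0,t_0)$. Let $X(t;x)$ be the flow of $\dot X=-\lambda_-(W)$ from time $t_0$. It is $C^1$ while $y>0$. By Lemma \ref{term}, there is a first time $t_*$ at which $y=0$ on the trajectory of $x_0$. For $t_0\le t<t_*$, set $V(t)=\partial_xX(t;x_0)>0$. Along this trajectory,
\begin{equation}\label{V}
V\,\partial_xr_+\ \text{ is a negative constant},\qquad \dot V/V=-\partial_x\lambda_-.
\end{equation}
Write $W_x=c_+e_++c_-e_-$. Then $\dot W=2\kappa c_+e_+$ and $\partial_xr_+=c_-\,dr_+(e_-)$. By \eqref{gn},
\[
\partial_x\lambda_-=\frac{\dot\lambda_-}{2\kappa}+\frac{d\lambda_-(e_-)}{dr_+(e_-)}\,\partial_xr_+\ge\frac{\dot\lambda-\dot\kappa}{2\kappa}.
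\]
It follows that
\[
\frac d{dt}\log\frac V{\sqrt\kappa}\le-\frac{\dot\lambda}{2\kappa}.
\]
The point $W$ moves on a level curve of $r_+$. By \eqref{r}, $m$ is a function of $y$ with bounded derivative on this curve. The time integral of $\dot\lambda/(2\kappa)$ is therefore the integral in $y$ of a function of size $O(y^{-1/2})$, and it stays bounded. Hence $V\le C\sqrt\kappa\to0$ as $t\uparrow t_*$. By \eqref{V}, $\partial_xr_+$ is unbounded, which contradicts \eqref{r} and $W\in C^1$. The same argument, with $\lambda_+$ in place of $\lambda_-$, applies to $r_-$. Only the sign of $\dot\lambda$ changes.

For $y>0$, set $w_\pm=y_x-(\tau\pm\sqrt\Delta)m_x$. By \eqref{r} and \eqref{J},
\begin{equation}\label{w}
\partial_xr_\pm=-\frac{S_m\,w_\pm}{\tau\pm\sqrt\Delta},\qquad J=B_pw_+w_-.
\end{equation}
Both denominators have the sign of $\tau$, so $J\ge0$ where $p>P(m)$. The case $p<-P(m)$ is symmetric. By Lemma \ref{conf}, all other points have $\Delta\le0$, and there $J\ge0$ by \eqref{J}.
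\end{proof}

We say that $m_0$ is \emph{$\epsilon$-rough} if
\[
|m_0(b)-m_0(a)|\le\epsilon+\epsilon\int_a^b|m_0'|\qquad\text{for all }a<b.
\]

\begin{lem}\label{rough}
For each $\eta>0$ there is $\epsilon>0$, independent of the solution, with the following property. If $m_0$ is $\epsilon$-rough, then $J=0$ wherever $W$ lies outside
\[
K_\eta=\{|\mu|\le\delta,\ |p|\le P(m)+\eta\}.
\]
\end{lem}

\begin{proof}
We work at $t=0$. Let $(a,b)$ be a component of $\{x:y>\eta/2\}$. It is a proper arc, since $p$ has a zero. On this arc, \eqref{w} and Lemma \ref{sign} give $|w_\pm|\le C\partial_xr_\pm$. Since $w_--w_+=2\sqrt\Delta\,m_x$, we deduce that
\[
\sqrt\eta\,(|m_x|+|y_x|)\le C\,\partial_x(r_++r_-).
\]
We have $y=\eta/2$ at both endpoints, and $S_m$ is bounded. Integration thus yields
\[
\sqrt\eta\int_a^b(|m_0'|+|y_x|)\le C|m_0(b)-m_0(a)|\le C\epsilon+C\epsilon\int_a^b|m_0'|.
\]
If $C\epsilon\le\min(\eta^{1/2},\frac12\eta^{3/2})$, then $\int_a^b|y_x|\le\eta/2$, and so $y\le\eta$. By symmetry, $W(\cdot,0)$ takes values in the solid set $K_\eta$. The claim follows from Lemmas \ref{excl}(2) and \ref{sign}.
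\end{proof}

\subsection{Data without classical solutions}

We now construct the test function, in both cases of Theorem \ref{non}.

\begin{lem}\label{test}
For each small $\delta$, there is a bounded $C^3$ function $\varphi\ge0$ that vanishes for $|\mu|\ge\delta/2$ and is positive on $R_0=\{|p|\le\Pb/4,\ |\mu|\le\delta/8\}$, with the following properties.
\begin{itemize}
\item In case \textup{(i)}, $\varphi$ is defined on $\R\times(0,\infty)$, and $L\varphi\ge0$ on $K_\eta$ for some $\eta>0$.
\item In case \textup{(ii)}, $\varphi$ is defined on $\E$, and $L\varphi\ge0$ on $\E$.
\end{itemize}
\end{lem}

\begin{proof}
Let $G$ be smooth on $\R$ in case (i), and on $(-\infty,0)$ in case (ii), with
\[
G'>0,\qquad G<1,\qquad G(-\tfrac32\Pb)=0,\qquad G(-\tfrac{11}8\Pb)=\tfrac12.
\]
Its behavior near $0$ is chosen below. For an integer $N\ge4$, set
\[
h=\tfrac14\delta^2G(y)-\mu^2,\qquad\varphi=h_+^N,
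\]
with $\varphi=0$ for $m\notin I$. Then $h>0$ on $R_0$, and $\{h\ge0\}\subset\{|\mu|<\delta/2,\ y\ge-\frac32\Pb\}$. In particular, $p>-P(m)$ on $\{h\ge0\}$. We have
\[
L\varphi=Nh_+^{N-2}\big[(N-1)B_p\,\mathcal A+hLh\big],\qquad\mathcal A=(h_m+\rho h_p)^2-\Delta h_p^2.
\]
Since $h_p>0$, we have $\mathcal A>0$ on $\E$. On any compact set where $\mathcal A>0$, we get $L\varphi\ge0$ by taking $N$ large.

\textbf{Case (i).} On $\{y=0\}$ we have $\mathcal A=(\frac14\delta^2G'(0)\tau-2\mu)^2$. Choose $G'(0)$ so large that this is positive for $|\mu|\le\delta$. Then $\mathcal A>0$ on the compact set $\{h\ge0,\ y\le\eta\}$ for some $\eta>0$, and it remains to take $N$ large.

\textbf{Case (ii).} By \eqref{jpp}, there is $\gamma\in(0,1)$ such that $(1-\gamma)\Delta_p-P''\ge c>0$ on $\{y=0,\ |\mu|\le\delta\}$. Choose $G(y)=1-|y|^\gamma$ near $0$. As $y\uparrow0$, we have $\tau^2-\Delta=\Delta_p|y|+O(y^2)$, and so
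\begin{align*}
Lh&=\tfrac14\delta^2B_p\big[G''(\tau^2-\Delta)-G'P''\big]-2B_p\\
&=\tfrac14\delta^2B_p\,\gamma|y|^{\gamma-1}\big[(1-\gamma)\Delta_p-P''+O(|y|)\big]-2B_p\ \longrightarrow\ +\infty,
\end{align*}
uniformly for $|\mu|\le\delta$. Thus there is $y_0>0$ such that $L\varphi\ge0$ for $-y_0<y<0$ and every $N$. The remaining set $\{h\ge0,\ y\le-y_0\}$ is compact in $\E$, so we again take $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{non}]
Fix a small $\delta<1$ and the function $\varphi$ of Lemma \ref{test}. Fix $\epsilon\in(0,\delta/4]$, which in case (i) is also as small as Lemma \ref{rough} requires for the corresponding $\eta$. Suppose that a classical solution exists and that
\begin{equation}\label{data}
\|m_0-\mb\|_\infty\le\delta,\qquad\Big|\int_\T m_0-\mb\Big|\le\frac\delta{16},\qquad m_0\text{ is $\epsilon$-rough}.
\end{equation}

We claim that $L\varphi(W)J\ge0$ on $\QT$. In case (i), this follows from Lemmas \ref{sign}, \ref{rough} and \ref{test}. In case (ii), Lemmas \ref{term} and \ref{inv} show that $W$ takes values in $\E$, where both factors are nonnegative. In both cases $F(T)\ge0$, because $W(\cdot,T)$ takes values in $R$ and $L\varphi\ge0$ on $R$. Hence \eqref{id2} gives
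\[
\int_\T\varphi(W(\cdot,0))\ge\int_\T\varphi(W(\cdot,T)).
\]
By conservation of mass, $|\mu|\le\delta/16$ at some point of $\{t=T\}$. Also $|m_x|=|p|/g'(m)\le C$ at $t=T$. So $W(\cdot,T)\in R_0$ on an arc of length at least $c\delta$. We conclude that
\begin{equation}\label{nec}
\big|\{x:|m_0(x)-\mb|\le\delta/2\}\big|\ge c_*:=\frac{c\delta\,\min_{R_0}\varphi}{\sup\varphi}>0,
\end{equation}
where $c_*$ does not depend on $m_0$ or on the solution.

It remains to find data that satisfy \eqref{data} and violate \eqref{nec}. Taking a Fej\'er mean of a square wave, we obtain a trigonometric polynomial $m_1$ with mean $\mb$ such that
\[
\|m_1-\mb\|_\infty\le\tfrac34\delta,\qquad\big|\{|m_1-\mb|\le\tfrac58\delta\}\big|<c_*.
\]
Let $\Lambda=\|m_1'\|_\infty+1$, choose an integer $n\ge3\Lambda/\epsilon^2$, and set
\[
m_*(x)=m_1(x)+\tfrac\epsilon6\sin(2\pi nx).
\]
Suppose that $\|m_0-m_*\|_{C^1}<\delta/16$. Then $|m_0-m_1|<\delta/8$, so the first two conditions in \eqref{data} hold and \eqref{nec} fails. Moreover, for $a<b$,
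\[
|m_0(b)-m_0(a)|\le\tfrac\epsilon3+\Lambda(b-a),\qquad\int_a^b|m_0'|\ge\tfrac{2\epsilon}3\big(n(b-a)-1\big)-\Lambda(b-a).
\]
By the choice of $n$, $m_0$ is $\epsilon$-rough. Therefore \eqref{emfg} has no classical solution with initial density $m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If (2) holds, Theorem \ref{ex}(a) applies to all smooth data that are uniformly close enough to a given constant in $I$. If (2) fails, then either \eqref{C1} fails at some point of $I$, or it holds on $I$ and $j''>0$ at some point. In both cases, Theorem \ref{non} contradicts (1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $H=\frac12m^{-\alpha}p^2-f(m)$ and $B=m^{1-\alpha}p/\beta$, we compute
\[
\beta^2m^{2\alpha}\D=\Gamma p^2-4\beta m^{\alpha+k},\qquad\rho=\frac{(\alpha+\beta-1)p}{2m}.
\]
If $\Gamma\le0$, then (E) holds on $I=(0,\infty)$, and Theorem \ref{ex}(b) gives (1). If $\Gamma>0$, then (S) holds on $(0,\infty)$ with $P(m)=2\sqrt{\beta/\Gamma}\,m^{(\alpha+k)/2}$. Condition \eqref{C1}, that is $P'=\rho$, holds everywhere if $k=\beta-1$ and nowhere otherwise. When $k=\beta-1$,
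\[
j(m)=\frac2{\sqrt{\beta\Gamma}}\,m^{(1-\alpha+\beta)/2}.
\]
This function is concave if $|\alpha-\beta|\le1$, and it satisfies $j''>0$ otherwise. Theorems \ref{ex}(a) and \ref{non}, with $\mb=1$, give (2) and (3).
\end{proof}

\end{document}
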